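# How Well Can Self-paced Learning Indeed Classify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) trains only on the samples whose loss is below an age parameter. Meng, Zhao and Jiang showed that, at a fixed age, this descends a capped and non-convex latent objective. Their result does not tell how accurate SPL can be, or what changing the age contributes. We study both questions for linear classification with Gaussian features and noisy labels, with the dimension proportional to the sample size. For randomly flipped labels, we prove that hard SPL on the logistic loss, run by gradient steps, comes arbitrarily close to the Bayes-optimal error through its age schedule alone. This holds at every flip rate in $(0,1/2)$ and every ratio of dimension to sample size. When the flip rate decreases with the distance from the decision boundary, hard SPL on the exponential loss reaches the limit of all first-order methods. In contrast, under random flips, every learner that outputs a local or global minimizer of the capped objective stays a fixed distance from the Bayes error, whatever convex loss, age and regularization it uses. The pace therefore achieves something that no choice of the capped objective can.

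## 1 Introduction

Curriculum learning [5] presents training samples in order of difficulty. Self-paced learning (SPL) [16] lets the learner judge this difficulty: a sample is used when its current loss is below a threshold, called the age. Under the name of the small-loss trick, the same rule has become a standard defence against wrong labels [12, 24].

Meng, Zhao and Jiang [19] identified what this rule optimizes. At age $\lambda$ it performs majorization minimization on the capped loss $\min(\ell,\lambda)$, so grossly mislabeled samples have no influence. This explanation is qualitative, and it concerns one age at a time. It leaves open how much of the information in noisy labels SPL can recover, and whether the age schedule is anything more than a way to find a good minimizer of the last objective.

We answer these questions in the high-dimensional Gaussian model of linear classification. The results are as follows.

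First, SPL can be Bayes optimal. For randomly flipped labels, there is an age schedule under which gradient descent on the $\ell_2$-regularized logistic loss, with hard sample selection, is arbitrarily close in accuracy to the best of all learners. The step size and regularization are constant, and the number of steps does not grow with the dimension.

Second, SPL remains optimal among first-order methods when samples near the boundary are noisier. With the exponential loss, it reaches the accuracy of Bayes approximate message passing (AMP) for every such noise profile that is bounded away from zero.

Third, under random flips this accuracy cannot be obtained by minimizing the latent objective. There is a gap, uniform over convex losses, ages and regularization strengths, for every learner that outputs a fixed point of hard SPL. Our schedules avoid the gap by sweeping the age repeatedly.

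Section 2 reviews related work. Section 3 states the theorems, Section 4 constructs the schedule, and Section 5 concludes. The proofs of the theorems are completed in the appendices.

## 2 Related Work

**Self-paced Learning (SPL).** The model of [16] minimizes $\sum_i(v_i\ell_i-\lambda v_i)$ alternately over the parameter and the weights $v_i\in[0,1]$. The optimal weights are $v_i=\mathbf 1\{\ell_i<\lambda\}$. Other self-paced regularizers give soft weights $v(\ell)$, with latent loss $\int_0^\ell v$ [19]. Convergence to critical points of the latent objective is proved in [18]. Error bounds for loss-based trimming appear in [24]. Compton and Schramm [10] combine clipped losses at several scales to obtain regression rates that are optimal up to logarithms. Our concern is the exact limiting error.

**Approximate Message Passing (AMP).** Barbier et al. [3] determined the Bayes error of generalized linear models. Bayes AMP is optimal among first-order methods with Lipschitz updates and a bounded number of iterations [9, 21]. It uses posterior means as its nonlinearities, together with a memory term for each sample. Continuation in a non-convex penalty has been studied within AMP iterations [23, 29]. SPL has no such memory term, and it controls only one number per step.

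**Optimal Loss Design.** A designed loss can reproduce Bayes-optimal accuracy for the noiseless perceptron [2, 15] and for log-concave models [1]. Limits of convex losses are studied in [26]. Label flips destroy log-concavity, and the loss suggested by these works becomes non-convex. Recent papers analyze non-convex estimators under stability conditions or at sufficiently large sample ratios [17, 20, 27], and study their optimization by AMP [22]. I know of no earlier proof that a descent method with sample selection attains the Bayes error under label flips.

**Borrowed Techniques.** The correspondence between AMP fixed points and stationary points comes from [11], and the contraction condition below is that of Bolthausen [6]. Our limit space is built from the orthogonal AMP of [21], in the spirit of [28]. Local convexity near AMP iterates was studied in [8]. Rapid switching and stabilizing feedback are classical in control theory [25]. The new steps are to join a trivial estimator to the optimal one through a connected set of equilibria, and to show that sample selection can follow this set even where the equilibria are saddle points.

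## 3 SPL Pace and Objective Revisit

### 3.1 Noise Model and Accuracy Limit

Let $w^*\in\mathbb R^d$ be a unit vector, and let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors. The label $y_i$ is $\operatorname{sign}(x_i\cdot w^*)$, flipped independently with probability $\eta(|x_i\cdot w^*|)$. We assume that $\eta$ is nonincreasing, takes values in $[\eta_0,1/2]$ for some $\eta_0>0$, and is not almost everywhere $1/2$. The noise is *uniform* if $\eta$ is constant.

Throughout, $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$, and "whp" means with probability tending to one. Put $\cos(w)=w\cdot w^*/\|w\|$, with $\cos(0)=0$. The classifier $w$ disagrees with the clean label with probability $\pi^{-1}\arccos(\cos(w))$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The true margin $T=y\,x\cdot w^*$ has density $2\varphi\omega$, where $\omega(t)=1-\eta(t)$ for $t>0$ and $\omega(t)=\eta(-t)$ otherwise. For $q\in[0,1)$ and an independent $G\sim N(0,1)$, define
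$$
z=\sqrt q\,T+\sqrt{1-q}\,G,\qquad \xi=\sqrt{1-q}\,T-\sqrt q\,G,
$$
$$
s_q(z)=\mathbb E[\xi\mid z],\qquad J(q)=\mathbb E\,s_q(z)^2 .
$$
The pair $(z,\xi)$ has density $2\varphi(z)\varphi(\xi)\,\omega(\sqrt q\,z+\sqrt{1-q}\,\xi)$. Since $\omega$ is nondecreasing and nonconstant, $s_q>0$. Since $\eta_0\le\omega\le1$, the function $s_q$ and its derivatives are bounded, uniformly for $q$ away from $1$. The function $J$ is continuous and positive, and it tends to $0$ as $q\to1$.

**Definition 1 (Accuracy limit).** Let $q_*\in(0,1)$ be the smallest solution of $J(q)=\gamma q$.

The squared cosine of Bayes AMP follows the recursion $q\mapsto J(q)/(J(q)+\gamma(1-q))$ from $q=0$, and increases to $q_*$. Thus $\sqrt{q_*}$ is the best cosine attainable by first-order methods [9, 21]. For uniform noise it bounds all learners, where a learner is any measurable, possibly randomized, function of the data. The following consequence of [3] is derived in Appendix B.

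**Proposition 1.** *Let the noise be uniform and $w^*$ uniform on the sphere. For every learner $w$ and every $\varepsilon>0$, whp $\cos(w)\le\sqrt{q_*}+\varepsilon$.*

### 3.2 Revisit the Age Schedule

We run hard SPL from $w^0=0$, with one gradient step after each update of the weights:
$$
v_i^k=\mathbf 1\{L(y_ix_i\cdot w^k)<\lambda_k\},\qquad
w^{k+1}=w^k-\tau\Big(\frac1n\sum_{i=1}^nv_i^k\,L'(y_ix_i\cdot w^k)\,y_ix_i+\kappa w^k\Big).\tag{1}
$$

**Theorem 1.** *Assume one of the following.*

*(a) The noise is uniform and $L(r)=\log(1+e^{-r})$.*

*(b) The noise is any profile of Section 3.1 and $L(r)=e^{-r}$.*

*For every $\varepsilon>0$ there are $\kappa,\tau>0$, an integer $N$ and ages $\lambda_0,\dots,\lambda_{N-1}\in(0,\infty)$, depending only on $\eta,\gamma,\varepsilon$, such that whp*
$$\cos(w^N)\ge\sqrt{q_*}-\varepsilon .$$

By Proposition 1, under uniform noise SPL is within any prescribed tolerance of the best possible learner, at a cost of $O(nd)$ operations.

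The reason that one number per step suffices can be seen from the latent loss of [19]. If the age runs quickly through $\lambda_1,\dots,\lambda_M$, the parameter effectively descends
$$
\frac1M\sum_{j=1}^M\min(\ell,\lambda_j)=\int_0^\ell\frac{\#\{j:\lambda_j>l\}}{M}\,dl .
$$
This is the latent loss of a soft regularizer whose weight function is the tail distribution of the ages.

### 3.3 Revisit the Latent Objective

Call $w$ an *SPL fixed point* if, for some convex nonincreasing $L:\mathbb R\to\mathbb R$, some $\lambda\in(0,\infty]$ and some $\kappa>0$, it minimizes
$$
w'\mapsto\frac1n\sum_i\mathbf 1\{L(y_ix_i\cdot w)<\lambda\}\,L(y_ix_i\cdot w')+\frac\kappa2\|w'\|^2 .
$$
Up to a constant, this convex function majorizes the latent objective
$$\frac1n\sum_i\min\{L(y_ix_i\cdot w'),\lambda\}+\frac\kappa2\|w'\|^2$$
and touches it at $w$. Hence all local and global minimizers of the latent objective are SPL fixed points. The case $\lambda=\infty$ includes ordinary support vector machines and logistic regression.

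Put $\Psi_*=\sqrt{(1-q_*)/q_*}\,s_{q_*}$. Define $\psi_*$ by $\psi_*(z+\Psi_*(z))=\Psi_*(z)$, and let $F_*(r)=\int_r^\infty\psi_*$.

**Theorem 2.** *Let the noise be uniform and $w^*$ uniform on the sphere.*

*(i) There is $c=c(\eta,\gamma)>0$ such that every learner whose output $w$ is an SPL fixed point has $\cos(w)\le\sqrt{q_*}-c$ whp. The loss, age and regularization may all depend on the data.*

*(ii) If a learner outputs unit vectors $w$ with $\cos(w)\to\sqrt{q_*}$ in probability, then the gradient at $w$ of*
$$\frac1n\sum_iF_*(y_ix_i\cdot w)+\frac{\gamma(1-q_*)}2\|w\|^2$$
*tends to zero in probability.*

The loss $F_*$ is the analogue of the optimal losses of [1, 2, 15]. It is bounded, concave on negative margins and convex on positive margins. An optimal learner must therefore reduce the influence of a misclassified sample gradually. A capped convex loss instead lets that influence grow until it drops to zero.

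## 4 Construction of the Age Schedule

### 4.1 From Hard Ages to Soft Forces

Give $\mathbb R^n$ the norm $\|f\|_n^2=\frac1n\sum_if_i^2$. Let $A_nw=(y_ix_i\cdot w)_i$, so that $A_n^*f=\frac1n\sum_if_iy_ix_i$.

A *force* is the negative derivative of a loss, applied entrywise. Let $\mathcal K$ be the cone of bounded Lipschitz forces $\psi\ge0$. In case (a), we also require $\psi$ to be nondecreasing on $(-\infty,0]$. Consider the flow
$$
\dot W=A_n^*\psi_t(A_nW)-W,\qquad W(0)=0.\tag{2}
$$

**Lemma 1.** *Let $(\psi_t)_{0\le t\le t_1}$ be piecewise constant with values in $\mathcal K$, and let $C,\varepsilon>0$. There are $\beta>0$ and parameters for (1), independent of the data and the dimension, such that $\|w^N/\beta-W(t_1)\|\le\varepsilon$ whenever $\|A_n\|\le C$.*

The proof is in Appendix A.1. It remains to choose the forces.

### 4.2 Anchors and Chains

**Definition 2 (Anchor).** An anchor is a pair $(q,\Psi)$, where $q\in(0,1)$, the functions $\Psi,\Psi',\Psi''$ are bounded and continuous, $\inf\Psi'>-1$, and
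$$
\mathbb E[\Psi s_q]=\gamma\sqrt{q(1-q)},\qquad
\mathbb E\Psi^2=\gamma(1-q),\qquad
\mathbb E\Psi'^2<\gamma,\qquad
\nu:=\gamma+\mathbb E\Psi'>0.\tag{3}
$$
Here all functions are evaluated at the variable $z$ of Section 3.1. The force $\psi$ of the anchor is defined by $\psi(z+\Psi(z))=\Psi(z)$.

Appendix A shows that an anchor describes an equilibrium of (2) with cosine $\sqrt q$. By Cauchy–Schwarz, every anchor satisfies
$$
J(q)\ge\gamma q,\quad\text{with equality exactly when }\Psi\text{ is a multiple of }s_q.\tag{4}
$$
Gaussian integration by parts gives, for any Lipschitz $\Psi$,
$$
\mathbb E[\Psi s_q]=\mathbb E[\Psi\xi]=\sqrt{1-q}\,\big(\mathbb E[\Psi T]-\sqrt q\,\mathbb E\Psi'\big).\tag{5}
$$

A *chain* is a compact connected set of anchors, in the topology of locally uniform convergence, with three properties:

1. The bounds on $\Psi,\Psi',\Psi''$ and $(1+\Psi')^{-1}$ are uniform.
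2. Every $\Psi$ is positive.
3. Some $\Psi$ is constant.

We use the following case of Browder's continuation theorem [7]. If a continuous function on a rectangle is negative on the lower edge and positive on the upper edge, then its zero set contains a compact connected set meeting both vertical edges.

### 4.3 A Chain for General Noise

The idea is to take the Bayes nonlinearity of a less accurate learner and smooth it.

**Lemma 2.** *For every $q_1\in(0,q_*)$ there is a chain containing an anchor with $q\ge q_1$.*

*Proof.* For $0\le p\le q_1$ and $p\le q\le1$, with $G'$ standard normal, put
$$
\bar s(z)=\mathbb E_{G'}\,s_p\big(\sqrt{p/q}\,z+\sqrt{1-p/q}\,G'\big),\qquad
\Psi_{p,q}=\frac{\gamma\sqrt{q(1-p)}}{J(p)}\,\bar s,
$$
and set $\Psi_{0,0}=0$. When $z$ is the variable at level $q$, the argument of $s_p$ has the same joint law with $T$ as the variable at level $p$. So (5) at level $p$ gives
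$$\mathbb E[\bar sT]-\sqrt q\,\mathbb E\bar s'=J(p)/\sqrt{1-p}.$$
By (5) at level $q$, the function $\Psi=\Psi_{p,q}$ satisfies the first condition of (3).

Differentiating the posterior mean gives $s_p'=\sqrt{p/(1-p)}\,(\operatorname{Var}(\xi\mid z)-1)$ at level $p$. Since $\mathbb E\xi^2=1$ and $J(p)>\gamma p$, it follows that
$$\Psi'\ge-\gamma p/J(p)>-1,\qquad \nu=\gamma(1-p)>0 .$$

For $p>0$, project $s_p$ onto $1$ and $G'$, conditionally on $z$. Bessel's inequality gives
$$J(p)\ge\mathbb E\bar s^2+(q/p-1)\,\mathbb E\bar s'^2 .$$
Therefore
$$
p\,\mathbb E\Psi^2+(q-p)\,\mathbb E\Psi'^2\le\frac{\gamma^2pq(1-p)}{J(p)}<\gamma q(1-p)=p\,\gamma(1-q)+(q-p)\,\gamma .\tag{6}
$$
This also holds for $p=0<q$, where $\Psi$ is constant.

The continuous function $\mathbb E\Psi_{p,q}^2-\gamma(1-q)$ is positive at $q=1$. At $q=p$ it equals $\gamma(1-p)(\gamma p/J(p)-1)<0$. Its zero set thus contains a compact connected set running from $p=0$ to $p=q_1$. On this set $p<q<1$, and (6) gives $\mathbb E\Psi'^2<\gamma$. The corresponding pairs form the required chain. ∎

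### 4.4 A Chain for the Logistic Loss

Case (a) needs forces that are nondecreasing on negative margins. We obtain them by overestimating the flip rate.

**Lemma 3.** *For uniform noise there is a chain containing an anchor with $q\ge q_*$, in which every nonconstant force satisfies $\psi'>0$ on $(-\infty,0)$.*

*Proof.* Put $a_0=(1-2\eta)/\eta$, $\sigma=\sqrt{q/(1-q)}$ and $\zeta=\sigma z$. For $a\in[0,a_0]$ let
$$h(\zeta)=\frac{a\varphi(\zeta)}{1+a\Phi(\zeta)},\qquad m(\zeta)=\zeta+h(\zeta).$$
Write $h_0,m_0$ for the case $a=a_0$. Then $s_q(z)=h_0(\zeta)$, $0\le h\le h_0$ and $h'=-hm$. Moreover, $1-hm$ is the variance of the density proportional to $\varphi(\xi)(1+a\mathbf 1\{\xi>-\zeta\})$. Hence
$$1+h'=1-hm\ge1/(1+a_0).\tag{7}$$

Let $c$ be the largest root of the quadratic equation
$$\mathbb E(h+c)^2=\mathbb E[(h+c)h_0].$$
Its constant term $\mathbb E[h(h-h_0)]$ is nonpositive, so $c\ge0$ and $c$ is continuous in $(a,q)$. At $a=a_0$ we have $c=0$.

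At $q=0$ we have $h+c=h_0(0)>0$, while Cauchy–Schwarz always gives $\mathbb E(h+c)^2\le J(q)$. So $\gamma q-\mathbb E(h+c)^2$ is negative at $q=0$ and positive for $q$ near $1$. Take a compact connected set of its zeros running from $a=0$ to $a=a_0$, and put
$$\Psi(z)=(h(\sigma z)+c)/\sigma .$$
The first two conditions of (3) hold by construction. At $a=0$ the function $\Psi$ is a positive constant. At $a=a_0$ we have $J(q)=\gamma q$, so $q\ge q_*$.

For the third condition, note that the density of $\zeta$ has logarithmic derivative $h_0-\zeta/\sigma^2$. Integrating $(h^2m)'$ by parts gives
$$
2\,\mathbb E[h^2m^2]=\mathbb E\big[h^2\big(1+m(h_0-h)-m\zeta/\sigma^2\big)\big].
$$
If $m(h_0-h)$ is positive, it is at most $m_0h_0<1$ by (7). If $-m\zeta$ is positive, then $\zeta<0<m$, so $-\zeta<h$ and $-m\zeta<mh<1$. Since $1+\sigma^{-2}=1/q$, we get
$$
\mathbb E\Psi'^2=\mathbb E[h^2m^2]\le\Big(1+\frac1{2\sigma^2}\Big)\mathbb Eh^2\le\Big(1+\frac1{2\sigma^2}\Big)\gamma q<\gamma .
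$$

For the fourth condition, (5) and the first two conditions give $\nu=\mathbb E\Psi^2+\mathbb E[z\Psi]$. We have $\mathbb E\zeta\ge0$. Also $\mathbb E[\zeta h]\ge0$, because $(1+a_0\Phi)/(1+a\Phi)$ is nondecreasing. Thus $\nu>0$.

Finally, $z+\Psi(z)=(m+c)/\sigma$. If this is negative and $a>0$, then $m<0$ and $\Psi'=-hm>0$. ∎

## 5 Conclusion

With a suitable age schedule, hard SPL attains the Bayes error under random label flips, and the first-order limit under boundary-dependent noise. Under random flips, no rule for selecting a minimizer of its latent objective does as well. The age schedule is therefore more than an aid to optimization: it enlarges the class of estimators that SPL can compute.

The schedule depends on the noise profile and on $d/n$, and we give no explicit bound on its length. Theorem 1 does not cover the hinge loss or non-Gaussian features. Theorem 2 concerns fixed points, so it does not rule out an increasing schedule that is stopped before convergence.

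## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $b(r)=-L'(\beta r)$, and fix $\varepsilon'\in(0,1)$ and $R>0$. The logarithmic derivative of $1/b$ is $\beta$ in case (b). In case (a) it is nonnegative, and it is at least $\beta/2$ on $[0,\infty)$. So for large $\beta$, the function $(\psi+\varepsilon')/b$ is nondecreasing for each of the finitely many forces $\psi$ in the schedule.

Choose $c>0$ such that $c(\psi+\varepsilon')\le b$ on $(-\infty,R]$ for all these forces. Let $\iota$ rise linearly from $0$ at $-R-1$ to $1$ at $-R$, and be constant elsewhere. Put
$$V=\iota\cdot\min\{1,\,c(\psi+\varepsilon')/b\},\qquad\tilde\psi=bV/c .$$
Both functions are Lipschitz, and $V$ is nondecreasing from $0$ to $1$. Also $0\le\tilde\psi\le\psi+\varepsilon'$, with $\tilde\psi=\psi+\varepsilon'$ on $[-R,R]$. Hence
$$\|\tilde\psi(f)-\psi(f)\|_n\le\varepsilon'+(\|\psi\|_\infty+1)\|f\|_n/R .$$
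The trajectories are bounded because the forces are. Apply Gronwall's inequality with the Lipschitz constant of $\psi$. For small $\varepsilon'$ and large $R$, replacing $\psi$ by $\tilde\psi$ moves $W(t_1)$ by at most $\varepsilon/2$. Now fix $\varepsilon',R,\beta,c$.

Take a small $\delta>0$ and a large integer $M$. Choose thresholds $\theta_j$ with $V(\theta_j)=(j-\frac12)/M$, so that
$$\Big|\frac1M\sum_{j=1}^M\mathbf 1\{r>\theta_j\}-V(r)\Big|\le\frac1M .$$
Set $\kappa=c/\beta$ and $\tau=\delta/(M\kappa)$, and run one cycle through the ages $L(\beta\theta_j)$, $j=1,\dots,M$. With $W=w/\beta$ and $r^j=A_nW^j$, iteration (1) reads
$$
W^j=W^{j-1}+\frac\delta M\big(A_n^*f^j-W^{j-1}\big),\qquad f_i^j=c^{-1}b(r_i^{j-1})\,\mathbf 1\{r_i^{j-1}>\theta_j\}.
$$
The $f^j$ are uniformly bounded, since $\theta_j\ge-R-1$. Thus the iterates are bounded, and $\Delta_i=\sum_j|r_i^j-r_i^{j-1}|$ satisfies $\|\Delta\|_n=O(\delta)$.

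Each indicator lies between its values at $r_i^0-\Delta_i$ and $r_i^0+\Delta_i$. Since $b$ is bounded and Lipschitz on $[-R-1,\infty)$,
$$\Big|\frac1M\sum_jf_i^j-\tilde\psi(r_i^0)\Big|=O(\Delta_i+1/M).$$
A cycle is therefore an Euler step of length $\delta$ for the force $\tilde\psi$, up to an error $O(\delta^2+\delta/M)$. Concatenating cycles, with $\delta$ and $1/M$ small, proves the lemma. ∎

### A.2 The High-dimensional Limit

Let $g_1,g_2,\dots$ be independent standard normal variables, independent of $T$. Let $\mathcal L=L^2(T,g_1,g_2,\dots)$.

Choose an orthonormal basis $(e_k)$ of $\mathcal L$ in which $e_k$ is a bounded Lipschitz function of $(T,g_1,\dots,g_{k-1})$. To do so, list a countable total family of bounded Lipschitz functions of finitely many variables, including infinitely many linearly independent functions of $T$. At step $k$, apply Gram–Schmidt to the first listed function that uses only the allowed variables and is not yet in the span.

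Define an isometry $\Gamma:\mathcal L\to\mathcal L$ by $\Gamma e_k=g_k$. The variables $\Gamma u$ are jointly Gaussian and independent of $T$. On $\mathcal H=\mathbb R\oplus\mathcal L$, with $w^*=(1,0)$, put
$$
A(\mu,u)=\mu T+\Gamma u+\sqrt\gamma\,u,\qquad A^*f=\big(\mathbb E[fT],\ \Gamma^*f+\sqrt\gamma\,f\big).\tag{8}
$$

At finite $n$, the vector $A_nw^*$ has independent entries distributed as $T$. The restriction of $A_n$ to $(w^*)^\perp$ is an independent standard Gaussian matrix $\mathbf G$. Recursively, let $e_{k,n}$ be the function $e_k$ applied entrywise to $(A_nw^*,g_{1,n},\dots,g_{k-1,n})$, and set
$$
\sqrt\gamma\,u_{k,n}=\frac1n\mathbf G^{\mathsf T}e_{k,n}-\sum_{j<k}\mathbb E[e_kg_j]\,u_{j,n},\qquad
g_{k,n}=\mathbf Gu_{k,n}-\sqrt\gamma\,e_{k,n}.\tag{9}
$$
This is an AMP iteration with Lipschitz nonlinearities. Its state evolution [4, 13, 21] states that, for each $K$ and in probability:

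- the empirical law of the rows of $(A_nw^*,g_{1,n},\dots,g_{K,n})$ converges in quadratic Wasserstein distance to the law of $(T,g_1,\dots,g_K)$;
- $u_{j,n}\cdot u_{k,n}\to\mathbf 1\{j=k\}$ for $j,k\le K$.

Also $\|A_n\|\le3+\sqrt\gamma$ whp.

Say that $f_n\in\mathbb R^n$ *represents* $f\in\mathcal L$ if, for every $\varepsilon>0$ and all large $K$, whp
$$\Big\|f_n-\sum_{k\le K}\langle f,e_k\rangle e_{k,n}\Big\|_n\le\varepsilon .$$
Define representation of $(\mu,u)\in\mathcal H$ in the same way, using $\mu w^*+\sum_{k\le K}\langle u,e_k\rangle u_{k,n}$.

Inner products of representing sequences converge to those of their limits. By Wasserstein convergence, representation is preserved by entrywise Lipschitz maps. By (9) and the norm bound, it is preserved by applying $A_n$ and $A_n^*$, which correspond to $A$ and $A^*$. Euler approximation then shows that the solution of (2) represents the solution of
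$$\dot W=A^*\psi_t(AW)-W,\qquad W(0)=0,\tag{10}$$
in $\mathcal H$.

Let $\mathcal R$ be the closure of the set of endpoints of (10), over all piecewise constant schedules in $\mathcal K$.

### A.3 Anchors Are Equilibria

Fix an anchor $(q,\Psi)$. By (3), the map
$$u\mapsto\gamma^{-1/2}\,\Psi(\sqrt q\,T+\Gamma u)$$
preserves the sphere $\|u\|^2=1-q$. Expand in Hermite polynomials conditionally on $T$, and use $1-\rho^k\le k(1-\rho)$ for $|\rho|\le1$. This shows that the map has Lipschitz constant at most $(\mathbb E\Psi'^2/\gamma)^{1/2}<1$ on the sphere. Let $\hat u$ be its fixed point, and put
$$\hat w=(\sqrt q,\hat u),\qquad\hat z=\sqrt q\,T+\Gamma\hat u,\qquad\hat r=A\hat w=\hat z+\Psi(\hat z).$$
Then $\|\hat w\|=1$ and $\langle\hat w,w^*\rangle=\sqrt q$.

The point $\hat w$ varies continuously along a chain. Indeed, the fixed point of a nearby anchor, rescaled to this sphere, is an approximate fixed point of this contraction.

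If $u\perp\hat u$, then $\Gamma u$ is independent of $(T,\hat z)$. Hence, for every square-integrable $f=f(\hat z)$,
$$
\Gamma^*f=c_f\hat u,\qquad
(\mathbb E[fT],\Gamma^*f)=c_f\hat w+\frac{\mathbb E[fs_q]}{\sqrt{1-q}}\,w^*,\qquad c_f=\frac{\mathbb E[f\,\Gamma\hat u]}{1-q}.\tag{11}
$$
For $f=\Psi(\hat z)=\sqrt\gamma\,\hat u$ we have $c_f=\mathbb E\Psi'$. So (3), (8) and (11) give
$$A^*\psi(\hat r)=\nu\hat w.\tag{12}$$
Thus $\hat w$ is an equilibrium of (10) for the force $\psi/\nu$.

### A.4 Moving Between Nearby Anchors

Use the chain of Lemma 3 in case (a), and that of Lemma 2 in case (b).

**Lemma 4.** *Suppose an anchor of the chain has $q<q_*$ and $\hat w\in\mathcal R$. Then the equilibria of all sufficiently close anchors of the chain lie in $\mathcal R$.*

*Proof.* Mark the objects of a nearby anchor with a tilde. For $x\in\mathcal H$, equation (12) gives
$$
A^*\tilde\psi(A(\tilde w+x))-\tilde\nu(\tilde w+x)=-\tilde Hx,
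$$
where
$$
\tilde H=\tilde\nu+A^*\tilde DA,\qquad\tilde D=-\int_0^1\tilde\psi'(\tilde r+tAx)\,dt .
$$
Put $D=-\psi'(\hat r)$ and $H=\nu+A^*DA$. Below, $o(1)$ refers to the limit in which the anchors merge and $x\to0$.

Since $\psi'=\Psi'/(1+\Psi')$, there are uniform bounds $-1+c\le\tilde D\le C$. Also $\tilde D\to D$ in probability. Hence $\tilde H\to H$ in the strong operator topology, with bounded norms.

*Step 1: at most two directions are unstable.* Let $\mathcal N=\{\hat w,w^*\}^\perp=\{(0,u):u\perp\hat u\}$. For $\theta>1-c$, define the concave function
$$Q(\theta)=\nu-\gamma\theta+\mathbb E\frac{\theta D}{\theta+D}.$$
Since $D/(1+D)=-\Psi'(\hat z)$, we have $Q(1)=0$ and $Q'(1)=\mathbb E\Psi'^2-\gamma<0$. Fix $\theta<1$ with $Q(\theta)>0$.

For real $g,m$, minimizing over $m$ shows that
$$\tilde D(g+m)^2+\theta m^2\ge\frac{\theta\tilde D}{\theta+\tilde D}\,g^2 .$$
Apply this with $g=\Gamma u$ and $m=\sqrt\gamma\,u$, for $(0,u)\in\mathcal N$. Here $g$ is independent of $D$ and $\mathbb Eg^4=3\|u\|^4$. So Cauchy–Schwarz lets us replace $\tilde D$ by $D$ on the right, giving
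$$\langle y,\tilde Hy\rangle\ge(Q(\theta)-o(1))\|y\|^2\quad\text{uniformly for }y\in\mathcal N.\tag{13}$$
The same bound holds for $H$. Thus the spectral subspace of $H$ below $Q(\theta)$ has dimension at most two. Let $U$ be the span of the eigenvectors with nonpositive eigenvalues. Then $H\ge c_1>0$ on $U^\perp$.

A positive lower bound on $U^\perp$ also holds for $\tilde H$ near the limit. To see this, take any sequence of unit vectors $y_k\in U^\perp$ and operators $\tilde H_k$ approaching the limit. Pass to a subsequence with $y_k\rightharpoonup y$. The distance from $y_k-y$ to $\mathcal N$ tends to zero, so strong convergence and (13) give
$$\langle y_k,\tilde H_ky_k\rangle\ge c_1\|y\|^2+Q(\theta)\|y_k-y\|^2-o(1)\ge\min\{c_1,Q(\theta)\}-o(1).$$

*Step 2: the force acts on every unstable eigenvector.* Suppose that $Hv=-\rho v$ with $\rho\ge0$, and that $\mathbb E[Av\mid\hat z]=0$. We show that $v=0$. By (12), $v\perp\hat w$.

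By concavity, there is a new value $\theta\ge1$ with $Q(\theta)=-\rho$ and $Q'(\theta)<0$. With $B=D/(\theta+D)$, the second inequality says $\mathbb EB^2<\gamma$.

Since $q<q_*$, (4) provides a square-integrable $f=f(\hat z)$ with $\mathbb E[f\Psi]=0$ and $\mathbb E[fs_q]\ne0$. The map $u\mapsto\gamma^{-1/2}(f-B\,\Gamma u)$ preserves $\hat u^\perp$ and is a contraction there. Let $u$ be its fixed point, and put $y=(0,u)$. Then
$$
D\,Ay=-\theta\sqrt\gamma\,u+(\theta+D)f .
$$
Independence of $\Gamma u$ from $(T,\hat z)$ gives $\mathbb E[TB\,\Gamma u]=0$ and $\Gamma^*(B\,\Gamma u)=(\mathbb EB)u$. Therefore
$$A^*(\sqrt\gamma\,u)=(\gamma-\mathbb EB)\,y+(\mathbb E[fT],\Gamma^*f).$$
In $(H+\rho)y$, the multiples of $y$ add up to $(Q(\theta)+\rho)y=0$. By (11), what remains is
$$
(H+\rho)y=-\theta c_f\hat w-\frac{\theta\,\mathbb E[fs_q]}{\sqrt{1-q}}\,w^*+A^*\big((\theta+D)f\big).
$$
Take the inner product with $v$. The left side and the first and last terms vanish, so $v\perp w^*$. Thus $v\in\mathcal N$, where $H$ is positive, and $v=0$.

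*Step 3: feedback.* Let $P$ be the projection onto $U$. Choose $\chi_1,\dots,\chi_l\in C_c^1(\mathbb R\setminus\{0\})$ so that the vectors $PA^*\chi_j(\hat r)$ span all vectors of this form. The variable $\hat r$ has a density and determines $\hat z$. So by Step 2, no eigenvector in $U$ is orthogonal to all these vectors.

For a symmetric matrix, this is the Hautus criterion for controllability, and a controllable linear system admits a stabilizing linear feedback [25]. Thus there are linear functionals $\alpha_j$ on $U$ such that the map
$$S:\ y\mapsto-Hy+\sum_j\alpha_j(y)\,PA^*\chi_j(\hat r)$$
has all its eigenvalues in the open left half-plane. Consider the system
$$
\dot W=A^*\Big(\tilde\psi+\sum_j\alpha_j(Px)\chi_j\Big)(AW)-\tilde\nu W,\qquad x=W-\tilde w.\tag{14}
$$

The force in parentheses lies in $\mathcal K$ when the anchors are close and $x$ is small. Indeed, $\psi>0$, and in case (a) either $\psi'>0$ on $(-\infty,0)$ or $\psi$ is constant. If $\psi$ is constant, then $U=\{0\}$ and no $\chi_j$ is used. After a change of time, (14) is therefore an instance of the flow (10).

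Write $x_1=Px$ and $x_2=x-Px$. Since $P$ has finite rank and the operators are self-adjoint, $P\tilde H\to PH$ in norm. With Step 1, this gives
$$
\dot x_1=Sx_1+o(\|x\|),\qquad\frac{d}{dt}\|x_2\|^2\le-c_2\|x_2\|^2+C\|x_1\|\|x_2\|
$$
for some $c_2>0$. Let $\Pi>0$ solve $\Pi S+S^*\Pi=-I$. For small $\varepsilon>0$, the function $\langle x_1,\Pi x_1\rangle+\varepsilon\|x_2\|^2$ decreases exponentially on a neighborhood of $x=0$. This neighborhood is the same for all sufficiently close anchors.

The solution of (14) started at $\hat w$ therefore converges to $\tilde w$. On a bounded time interval, Gronwall's inequality lets us replace its controls by piecewise constant ones, and its starting point by a nearby endpoint of (10). Hence $\tilde w\in\mathcal R$. ∎

The feedback is computed in the limit space, so the resulting schedule is deterministic.

### A.5 Completion of the Proof

Take $q_1=q_*$ in case (a), and $q_1<q_*$ close to $q_*$ in case (b). The set of anchors in the chain whose equilibrium lies in $\mathcal R$ is closed. It contains the constant anchor, for which (10) reads $\dot W=\hat w-W$.

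Suppose this set contained no anchor with $q\ge q_1$. Then it would be open by Lemma 4, and so it would be the whole chain. This contradicts Lemma 2 or Lemma 3.

Thus $\mathcal R$ contains a unit vector $\hat w$ with $\langle\hat w,w^*\rangle\ge\sqrt{q_1}$. Choose a schedule whose endpoint is close to $\hat w$. Transfer it to finite $n$ by A.2, and to iteration (1) by Lemma 1. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

The noise is now uniform, and $w^*$ is uniform on the sphere.

**Proof of Proposition 1.** Symmetrizing the definition of $J$ gives
$$
J(q)=\mathbb E\,\frac{\varphi(\sigma G)^2}{\eta(1-\eta)(1-2\eta)^{-2}+\Phi(\sigma G)\Phi(-\sigma G)},\qquad\sigma^2=\frac q{1-q}.
$$
The ratio $\Phi(-\zeta)/\varphi(\zeta)=\int_0^\infty e^{-\zeta t-t^2/2}dt$ is log-convex. So $\Phi(\zeta)\Phi(-\zeta)/\varphi(\zeta)^2$ is even and log-convex, and it increases with $|\zeta|$. Hence $J$ is nonincreasing, and $J(q)-\gamma q$ changes sign only at $q_*$.

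We use Theorem 2 of [3], for the standard Gaussian prior and this binary channel. The labels depend only on the direction of the parameter, which is uniform under that prior. The theorem states that if the replica potential has a unique maximizer $q$, then a posterior sample $w'$ satisfies $|w'\cdot w^*|\to q$ in probability. In our notation the potential has derivative
$$\frac{J(q)-\gamma q}{2\gamma(1-q)},$$
so its unique maximizer is $q_*$.

Let $w$ be a learner's output, normalized to unit length. Let $E$ be the event $w\cdot w^*>\sqrt{q_*}+\varepsilon$, and let $E'$ be the same event for $w'$. Condition on the data and on $w$, and let $p$ be the conditional probability of $E$. Since $w'$ and $w^*$ are conditionally independent and identically distributed,
$$
\mathbb E[(w'\cdot w^*)\mathbf 1_E\mathbf 1_{E'}]=\mathbb E\big\|\mathbb E[w^*\mathbf 1_E\mid\text{data},w]\big\|^2\ge(\sqrt{q_*}+\varepsilon)^2\,\mathbb Ep^2 .
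$$
The left side is at most $q_*\mathbb Ep^2+o(1)$. Hence $\mathbb Ep^2\to0$. ∎

**Proof of Theorem 2.** By (4) and the monotonicity of $J$, the only anchor with $q\ge q_*$ is $(q_*,\Psi_*)$. By A.5 its equilibrium $\hat w$ lies in $\mathcal R$. Letting the tolerance tend to zero slowly with $n$, we obtain a learner $\bar w_n$ with unit outputs that represents $\hat w$.

Let $w$ be any learner with unit outputs. Proposition 1, applied to $w+\bar w_n$, gives
$$
\cos(w)+\sqrt{q_*}\le\sqrt{q_*}\,\sqrt{4-\|w-\bar w_n\|^2}+o_{\mathbb P}(1).\tag{15}
$$

*Part (ii).* By (15), $\|w-\bar w_n\|\to0$, so $w$ represents $\hat w$. Now apply (12). For this anchor $\mathbb E\Psi_*'=-J(q_*)$, so $\nu=\gamma(1-q_*)$.

*Part (i).* By (15), it suffices to find $c'>0$ such that whp no nonzero SPL fixed point has its direction within $c'$ of $\bar w_n$.

We need one more high-probability event. Smallest singular value bounds for Gaussian submatrices and a union bound give $\varepsilon_0>0$ such that whp
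$$
\|A_n^*f\|\ge\tfrac12\sqrt\gamma\,\|f\|_n\quad\text{for all }f\text{ with at most }\varepsilon_0n\text{ nonzero entries}.\tag{16}
$$
State evolution, the norm bound, the representation of $\hat w$ by $\bar w_n$ and (16) form a countable list of whp statements. Suppose that no $c'$ exists. Then for each $k$ we can choose $n\ge k$ and a data set that satisfies the first $k$ statements and has a fixed point whose direction $w_n$ is within $1/k$ of $\bar w_n$. Along this sequence all the conclusions of A.2 hold deterministically, and $w_n$ represents $\hat w$.

After rescaling, the optimality condition of the fixed point reads
$$A_n^*f_n=\kappa_nw_n,\qquad\|f_n\|_n=1 .$$
Here $f_n$ collects the negative subgradients of the loss on the selected samples, and is zero elsewhere. The numbers $\kappa_n$ are bounded.

Sort the samples by increasing margin, breaking ties by decreasing $f_n$. Convexity of the loss shows that $f_n$ consists of zeros followed by a nonnegative nonincreasing sequence. View it as a step function on $(0,1]$. By Helly's selection theorem, along a subsequence it converges almost everywhere to some $f\in L^2(0,1)$ of the same shape. We may also assume $\kappa_n\to\kappa_\infty$.

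Let $\mathsf F$ be the distribution function of $\hat r$. It is Lipschitz and strictly increasing. The sorted margins $r_i$ satisfy $\max_i|i/n-\mathsf F(r_i)|\to0$. Approximating $f$ by Lipschitz functions, we see that the vector $\bar f_n$ of cell averages of $f$ represents $\hat f=f(\mathsf F(\hat r))$.

The remainder $\delta_n=f_n-\bar f_n$ is bounded in norm and tends to zero in measure. So its inner product with any representing sequence tends to zero. Now $A_n^*\delta_n=\kappa_nw_n-A_n^*\bar f_n$ is a representing sequence, and hence
$$\|A_n^*\delta_n\|^2=\langle\delta_n,A_nA_n^*\delta_n\rangle\to0 .$$
Up to an error of vanishing norm, $\delta_n$ has $o(n)$ nonzero entries. Thus (16) gives $\|\delta_n\|_n\to0$. It follows that $\|\hat f\|=1$ and $A^*\hat f=\kappa_\infty\hat w$.

By (8) and (11), the second component of this equation forces $\hat f$ to be a nonzero multiple of $\hat u$, and hence of $s_{q_*}(\hat z)$. By Section 4.4, $s_{q_*}$ is positive everywhere and strictly increasing on a half-line. This is incompatible with the shape of $f$, and the contradiction proves (i). ∎
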